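\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{remark}
\newtheorem{claim}{Claim}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Lap}{\mathrm{Lap}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Sanitizing Linear Programs with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how accurately a linear program $Ax\le b$, $x\ge0$ with $d$ variables and
$n$ private constraints can be replaced by a public one. The public LP must keep
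every solution of the input, and each of its own solutions may violate at most $k$
input constraints. For linear \emph{equations}, $k=\tilde O(d^2/\epsilon)$ is
achieved by [Kaplan--Mansour--Moran--Stemmer--Tur, STOC '25], and the private LP
solver of [Ene--Nguyen--Nguyen--Vladu, RANDOM '25] relies on this. We show that for
\emph{inequalities} with bounded integer entries, the optimal value under
$(\epsilon,\delta)$-differential privacy is $k=\tilde\Theta(d^{5/2}/\epsilon)$. Our
main result is the lower bound $\Omega(d^{5/2}/\epsilon)$, which holds for set cover
LPs and regardless of running time. A full factor $d$ of it is caused by the
convexity of the output. The matching algorithm takes exponential time, but it
publishes an LP of polynomial size by using auxiliary variables. Without auxiliary
variables, $2^{\Omega(d/\log n)}$ constraints are necessary.
\end{abstract}

\section{Introduction}

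Many linear programs are assembled from personal data, with each individual
contributing one row of a system $Ax\le b$, $x\ge0$ over $x\in\R^d$. Such a system
is seldom used only once. The same constraints are paired with many objectives, or
become part of larger models built by other people. Calling a differentially private
solver for each use costs privacy every time. It would be more convenient to publish,
once, a synthetic LP that can stand in for the real one.

Private algorithms for LPs go back to \cite{HRRU14}. A private solver has to be
allowed to violate some constraints, and recent work has concentrated on how many.
The first efficient solver for general LPs with a $\mathrm{poly}(d)$ bound is due to
\cite{KMM25}. The bound was lowered to $\tilde O(d^4/\epsilon)$ by \cite{ENNV25} and
to $\tilde O(d^2/\epsilon)$ by \cite{ENNV26b}. All three solvers do publish a
synthetic system along the way, but only for the constraints that hold with equality.
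They rely on a private procedure that \emph{sanitizes} linear equations
(\cite[Theorem C]{KMM25}; see \cite[Theorem 4.1]{ENNV25}). Its output keeps all
solutions of the input, and any solution of the output fails only
$\tilde O(d^2/\epsilon)$ input equations. If running time is ignored, the span
selection of \cite{MY26} makes this number nearly linear in $d$.

The same guarantee makes sense for the entire LP. We call an algorithm a
\emph{sanitizer} with \emph{loss} $k$ and failure probability $\beta$ if, on every
input LP, it outputs a convex set $Q\subseteq\R^d_{\ge0}$ such that with probability
at least $1-\beta$,
\begin{enumerate}
\item every feasible solution of the input lies in $Q$, and
\item every point of $Q$ violates at most $k$ input constraints.
\end{enumerate}
Optimizing any objective over $Q$ then gives a point that is at least as good as the
true optimum and violates at most $k$ constraints, at no further cost in privacy. Can
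inequalities be sanitized as well as equations? In this work we show that they
cannot, and we determine the optimal dependence of the loss on $d$ and $\epsilon$ up
to logarithmic factors.

\subsection{Our contribution}\label{sec:contribution}

Our main contribution is a lower bound. It holds already for \emph{set cover LPs},
whose constraints have the form $\ip{a_i}{x}\ge1$ with $a_i\in\{0,1\}^d$.

\begin{thm}\label{thm:lower}
Let $d$ be sufficiently large, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/d^3$.
There is an integer
\[
n=\Theta\left(\frac{d^{5/2}}{\epsilon}
\sqrt{\frac{\min\{\log(\epsilon/\delta),\,d/\log d\}}{\log d}}\right)
\]
such that every $(\epsilon,\delta)$-differentially private sanitizer with failure
probability $1/3$ has loss at least $n/40$ on set cover LPs with $d$ variables and
$n$ constraints. In particular, its loss is $\Omega(d^{5/2}/\epsilon)$.
\end{thm}

The theorem places no restriction on the running time or on how $Q$ is described. It
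separates sanitizing an LP both from sanitizing equations and from solving an LP. For
solving, the known lower bounds are linear in $d$ \cite{KMM25,CZ26}.

Our second result shows that the exponent $5/2$ is correct, and that it can be
attained by a small LP. Throughout, $\tilde O$ hides factors polylogarithmic in $d$,
$n$, $\log(2U)$, $1/\delta$ and $1/\beta$.

\begin{thm}\label{thm:upper}
Let $0<\epsilon\le1$ and $0<\delta,\beta\le1/2$. For LPs with at most $n$ constraints
and integer entries bounded by $U$ in absolute value, there is an
$(\epsilon,\delta)$-differentially private sanitizer with failure probability $\beta$
and loss $\tilde O\big(\frac{d^{5/2}}{\epsilon}\sqrt{\log(2U)}\big)$. Its output $Q$
is the projection onto $x$ of an explicit LP with integer entries bounded by $U$.
Outside the failure event, this LP has $\tilde O(d^3)$ auxiliary variables and
$\tilde O(d^2n+d^3)$ constraints.
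\end{thm}

For comparison, the general synthetic data algorithm of \cite{GGK25}, followed by
taking a convex hull, gives loss $\tilde O(d^{7/2}/\epsilon)$ for constant $U$ and no
compact description. Our sanitizer runs in time exponential in $d$, and we leave the
existence of an efficient one open. However, this cost is paid only once, and anyone
can optimize over the published LP in polynomial time. The auxiliary variables are
essential for this.

\begin{thm}\label{thm:size}
Let $d$ and $n$ be sufficiently large, $\epsilon\le1$ and $\delta\le1/(100n)$.
Suppose an $(\epsilon,\delta)$-differentially private sanitizer has failure
probability $1/3$ and loss $n/10$ on LPs with $n$ constraints and entries in
$\{0,\pm1\}$. If its output is always described by $x\ge0$ and at most $N$ further
linear inequalities in $x$ alone, then $N\ge\frac1{10}2^{\Omega(d/\log n)}$.
\end{thm}

Finally, the same proofs show that one factor $d$ in the loss is exactly the price of
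convexity, and that it can be traded against accuracy.

\begin{thm}\label{thm:convexity}
Let $0<\epsilon\le1$ and $0<\delta\le\epsilon/d^3$, and consider set cover LPs and
failure probability $1/3$.
\begin{enumerate}
\item If $Q$ is not required to be convex, the optimal loss is
$\tilde\Theta(d^{3/2}/\epsilon)$.
\item If $Q$ must be convex, but a constraint counts as violated only when
$\ip{a_i}{x}\le1-\alpha$ for a given $\alpha\in(0,1]$, the optimal loss is
$\tilde\Theta(d^{3/2}\min\{d,1/\alpha\}/\epsilon)$.
\end{enumerate}
\end{thm}

\subsection{Our techniques}

The hard instance for Theorem \ref{thm:lower} is a $\Theta(d)\times\Theta(d)$ grid of
groups of users. A user in group $(u,v)$ holds a constraint
$x_u+y_v+\ip{c}{z}\ge1$, where $c$ is a fingerprinting codeword, and each group has
about $\sqrt d/\epsilon$ users. Fix $0/1$ values for $y$ and $z$ that leave many
constraints uncovered, and consider the points with $x=\one-e_u$. The $u$-th point can
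violate only the constraints in row $u$ of the grid. The average of these points
violates the uncovered constraints of \emph{all} rows. A convex output must therefore
exclude one of the points. In doing so it asserts that some constraint in one specific
row is uncovered, and every such assertion has to be true.

A row contains about $d^{3/2}/\epsilon$ users, which is the scale at which the
composition of fingerprinting and reconstruction attacks of \cite{BUV14} applies. The
difficulty is that the sanitizer chooses the row after seeing $(y,z)$, so each row has
to handle only a $1/d$ fraction of the queries. If $z$ selected one column of the
code, each row could specialize in one column and no tracing would be possible. We let
$z$ select $\Theta(\log d)$ columns instead. We then prove that in \emph{any}
privately chosen set of such queries, even one of inverse polynomial density, a
constant fraction cover a given group completely. This one-sided statement passes
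through a monotone hybrid argument over all $\Theta(d^2)$ groups, and Harris's
inequality makes all rows fail on the same query.

For Theorem \ref{thm:upper}, we first fit private weights on the set of possible
constraints, so that the weight violated by any point approximates its true number of
violations. This step adapts the relative-error multiplicative weights method of
\cite{GGK25}. We save a factor $d$ by testing only the halfspace containers of
\cite{BKMS21}, recomputed for the current weights. We then sample small LPs from the
weights and output an intersection of convex hulls of unions of these LPs. The hulls
have compact formulations as in \cite{Bal98}, and the two levels amplify the success
probability as in \cite{Lau83}. The key step shows that every weighted set of
constraints has a fixed consequence that is also implied by most samples of size
$\tilde O(d)$. The usual argument through centerpoints needs $\tilde O(d^2)$ samples.
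We obtain the better bound by rescaling the constraints in the spirit of
\cite{Bar98,For02}.

\subsection{Related work}

\textbf{Private linear programming}. Besides the works above, \cite{CZ26} give
algorithms and lower bounds for symmetric cone programs, and \cite{ENNV26a} solve
packing and covering LPs approximately. These algorithms return a single point. The
closest result to ours is the sanitizer for equations of \cite{KMM25}, whose
definition we adopt.

\medskip\noindent\textbf{Query release and fingerprinting}. Private multiplicative
weights is due to \cite{HR10}. The version of \cite{GGK25} has constant relative error
and additive error polylogarithmic in $n$, using the privacy accounting of \cite{CL23}
(see also \cite{KMS21}). Lower bounds for query release were derived from the
fingerprinting code of \cite{Tar08} by \cite{BUV14} and refined in
\cite{DSS15,SU16,LT24}. Our code is a discrete variant of Tardos's, and we obtain the
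dependence on $\delta$ by repeating records as in \cite{SU16}. Theorem
\ref{thm:lower} is not explained by the hardness of counting violated constraints,
since these counts can be released up to a factor $2$ with additive error
$\tilde O(d^{3/2}/\epsilon)$ (Lemma \ref{lem:fit}).

\medskip\noindent\textbf{Private convex hulls}. By Farkas' lemma, a sanitizer for a
feasible LP must output many nonnegative combinations of the constraints. Privately
finding one point in a convex hull is studied in \cite{BMNS19,KSS20,KMM25}. The work
of \cite{GS21} privately approximates Tukey depth regions in low dimension, up to a
multiplicative distortion.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notation}. We write $\|\cdot\|$ for the $\ell_2$ norm, $\one_B$ for the
indicator vector of a set $B$, and $\Lap(b)$ for a Laplace variable of scale $b$. For
weights $w$ on a finite set, $w(h)=\sum_{u\in h}w(u)$, and $w|_Y$ equals $w$ on $Y$
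and $0$ elsewhere. The set of nonnegative combinations of vectors in $R$ is
$\mathrm{cone}(R)$.

\medskip\noindent\textbf{Homogenization}. We represent the constraint
$\ip{a_i}{x}\le b_i$ by the vector $(-a_i,b_i)$ in $\X=\{-U,\dots,U\}^{d+1}$. An LP is
a multiset $S$ over $\X$, and $S(h)$ is the number of its constraints in
$h\subseteq\X$. The constraints $x\ge0$ and the bounds $n$ and $U$ are public. The
possible constraints violated by $x$ form the set
$V(x)=\{u\in\X:\ip{u}{(x,1)}<0\}$.

\medskip\noindent\textbf{Differential privacy}. Two LPs are neighbors if one is
obtained from the other by adding a constraint. An algorithm $\mathcal A$ is
$(\epsilon,\delta)$-differentially private (DP) if
$\Pr[\mathcal A(S)\in O]\le e^\epsilon\Pr[\mathcal A(S')\in O]+\delta$ for all
neighbors $S,S'$ and all events $O$. Iterating this inequality shows that if $S'$ is
obtained from $S$ by deleting $\ell$ constraints, then
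\begin{equation}\label{eq:group}
\Pr[\mathcal A(S)\in O]\le e^{\ell\epsilon}\big(\Pr[\mathcal A(S')\in O]+\delta/\epsilon\big).
\end{equation}
Adding $\Lap(1/\epsilon)$ to a count $S(h)$ is $(\epsilon,0)$-DP \cite{DMNS06}.

\medskip\noindent\textbf{Probabilistic tools}. Besides the inequalities of Hoeffding
and Bernstein, we use the following.

\begin{fact}[\cite{Har60}]\label{fact:harris}
Let $B\subseteq[K]$ contain each element independently, and let
$\psi_1,\dots,\psi_D$ be nonnegative nonincreasing set functions. Then
$\E\prod_u\psi_u(B)\ge\prod_u\E\psi_u(B)$.
\end{fact}

\begin{fact}[\cite{Tro12}]\label{fact:tropp}
Let $G$ be a sum of independent random $p\times p$ matrices $X_i$ with
$0\preceq X_i\preceq\theta I$, and suppose $\E G=\mu I$. Then
$G\succeq\frac\mu2I$ with probability at least $1-pe^{-\mu/(8\theta)}$.
\end{fact}

\section{Lower Bound for Set Cover LPs}\label{sec:lower}

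\subsection{Construction}

Let $K=\lfloor d/3\rfloor$, $r=128+\lceil3\log_2d\rceil$, $L=\lfloor K/r\rfloor$ and
$q=\frac1{4r}$. The integers $1\le D\le K$, $m\ge2$ and $\ell\ge1$ are chosen in
Section \ref{sec:lower-together}.

We first describe a random $0/1$ matrix $C$ with $m$ rows and $rL$ independent
columns. Each column receives a \emph{type}: it is \emph{full} with probability $q$,
\emph{mixed} with probability $q$, and \emph{empty} otherwise. A full column equals
$\one$ and an empty column equals $\zero$. For a mixed column we draw a weight
$\omega\in\{0,\dots,m\}$ with probabilities
\[
p_0=p_m=\frac14,\qquad
p_\omega=\frac{1}{2Z\sqrt{\omega(m-\omega)}}\quad(0<\omega<m),\qquad
\text{where } Z=\sum_{\omega=1}^{m-1}\frac1{\sqrt{\omega(m-\omega)}},
\]
and place $\omega$ ones in uniformly random rows. A mixed column keeps its type even
if it happens to equal $\zero$ or $\one$.

We split the columns into $r$ parts of size $L$. A \emph{probe} $J$ is a set
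containing one column from each part. We say that $J$ \emph{covers} $C$ if it contains
a full column.

For every \emph{group} $(u,v)\in[D]\times[K]$ we draw an independent copy $C^{uv}$ of
$C$, together with its types. The LP has variables $x\in\R^D$, $y\in\R^K$ and
$z\in\R^{rL}$, at most $d$ in total. Any remaining variables are set to $0$ in all
points below. The LP contains $\ell$ copies of each constraint
\begin{equation}\label{eq:hard}
x_u+y_v+\sum_jC^{uv}_{ij}z_j\ge1,\qquad u\in[D],\ v\in[K],\ i\in[m].
\end{equation}
Thus $n=DKm\ell$. We write $P$ for its feasible region, and we set
\[
\zeta=e^{\ell\epsilon}\left(e^{-2^{-29}L/m^2}+\frac\delta\epsilon\right),
\qquad \gamma=2^{-r}+4rm\zeta .
\]

\subsection{Analysis}

We will show the following proposition, in which $Q$ need not be convex.

\begin{prop}\label{prop:lower}
Suppose an $(\epsilon,\delta)$-DP algorithm, run on the random LP \eqref{eq:hard},
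outputs a set $Q$ with $\Pr[P\subseteq Q]\ge2/3$. With probability at least
$2/3-DK\gamma-e^{-\Omega(K)}$, there are $D$ points of $Q$ at whose average at least
$n/40$ constraints have left-hand side $1-1/D$.
\end{prop}

The proof uses two lemmas. The first says that a private algorithm cannot find many
probes that avoid covering a group.

\begin{lem}\label{lem:group}
Let $G$ be a set of probes computed by an $(\epsilon,\delta)$-DP algorithm from
$\ell$ copies of each row of $C$. Let $J$ be an independent uniformly random probe.
Then
\[
\Pr[J\in G\text{ and }J\text{ covers }C]\ge\tfrac1{18}\Pr[J\in G]-\gamma .
\]
\end{lem}

The second lemma combines the groups. For $u\in[D]$, $B\subseteq[K]$ and a probe $J$,
let $\xi(u,B,J)$ be the point with $x=\one-e_u$, $y=\one-\one_B$ and $z=\one_J$.

\begin{lem}\label{lem:hybrid}
In the setting of Proposition \ref{prop:lower}, let $J$ be a uniformly random probe
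and let $B\subseteq[K]$ contain each element with probability $1/18$, all
independently of each other, of the LP and of $Q$. Then
\[
\Pr[\xi(u,B,J)\in Q\text{ for all }u\in[D]]\ge2/3-DK\gamma .
\]
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The average of the points $\xi(u,B,J)$ over $u\in[D]$ has $x=(1-1/D)\one$,
$y=\one-\one_B$ and $z=\one_J$. Call the group $(u,v)$ \emph{exposed} if $v\in B$ and
all columns of $J$ are empty in $C^{uv}$. Every constraint of an exposed group has
left-hand side $1-1/D$ at the average. Given $J$, a group is exposed with probability
$\frac1{18}(1-2q)^r\ge\frac1{36}$, and the fractions of exposed groups for different
values of $v$ are independent variables in $[0,1]$. By Hoeffding's inequality, at
least $DK/40$ groups are exposed with probability $1-e^{-\Omega(K)}$. We conclude by
Lemma \ref{lem:hybrid} and a union bound.
\end{proof}

It remains to prove the two lemmas. We start by deriving the second from the first.

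\begin{proof}[Proof of Lemma \ref{lem:hybrid}]
Given $Q$ and $J$, define for $Y\subseteq[K]$
\[
\psi_u(Y)=\begin{cases}1&\text{if }\xi(u,B',J)\in Q\text{ for every }B'\subseteq Y,\\
0&\text{otherwise,}\end{cases}
\qquad\Psi(Y_1,\dots,Y_D)=\prod_{u=1}^D\psi_u(Y_u).
\]
These functions are nonincreasing. We view $\Psi$ as a function of $DK$ bits, one per
group.

Let $Z_u=\{v:J\text{ covers }C^{uv}\}$. For $B'\subseteq Z_u$, the point
$\xi(u,B',J)$ is feasible. Indeed, the constraints of a group $(u',v)$ are satisfied
by $x_{u'}$ if $u'\ne u$, by $y_v$ if $v\notin B'$, and by a full column of $J$
otherwise. Hence $\E\Psi(Z_1,\dots,Z_D)\ge\Pr[P\subseteq Q]\ge2/3$.

We now replace the $DK$ bits one at a time by fresh independent bits of mean $1/18$.
Consider the step for group $(u,v)$. Fix the matrices and types of all other groups
and the fresh bits used so far. Every bit other than $(u,v)$ is now a fixed function
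of $J$. Let $G$ be the set of probes for which $\Psi$ equals $1$ when the bit $(u,v)$
is $0$, and equals $0$ when that bit is $1$. The set $G$ is determined by $Q$, so it
is the output of an $(\epsilon,\delta)$-DP algorithm on the $\ell$ copies of the rows
of $C^{uv}$. By monotonicity, raising the bit $(u,v)$ lowers $\Psi$ by $1$ if $J\in G$
and has no effect otherwise. The replacement therefore changes $\E\Psi$ by
\[
\Pr[J\in G\text{ and }J\text{ covers }C^{uv}]-\tfrac1{18}\Pr[J\in G]\ge-\gamma,
\]
where we used Lemma \ref{lem:group}. After all steps we have
$\E\Psi(B_1,\dots,B_D)\ge2/3-DK\gamma$, where $B_1,\dots,B_D$ are independent copies
of $B$. For fixed $Q$ and $J$, Fact \ref{fact:harris} gives
\[
\E_B\prod_u\psi_u(B)\ge\prod_u\E_B\psi_u(B)=\E_{B_1,\dots,B_D}\Psi(B_1,\dots,B_D).
\]
The lemma follows since $\psi_u(B)=1$ implies $\xi(u,B,J)\in Q$.
\end{proof}

To show Lemma \ref{lem:group}, we use a tracing score. For $i\in[m]$ and a column
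$c\in\{0,1\}^m$ with $\omega$ ones, let
\[
s_i(c)=\frac1{p_\omega(m-\omega)}\ \text{ if }c_i=0,\qquad
s_i(c)=-\frac1{p_\omega\,\omega}\ \text{ if }c_i=1 .
\]
The following claim is a short calculation, given in the appendix.

\begin{claim}\label{claim:score}
The sum $\sum_is_i(c)$ equals $4$ if $c=\zero$, equals $-4$ if $c=\one$, and equals
$0$ otherwise. We always have $|s_i(c)|\le8\sqrt m$. If $c$ is a random mixed column,
then $\E[s_i(c)\mid(c_{i'})_{i'\ne i}]=0$ and $\E[s_i(c)^2]\le22$.
\end{claim}

We combine the scores using weights that depend on $G$ and on the types. Let
$\mu=\Pr_J[J\in G]$, and for a column $j$ let $\mu_j=\Pr_J[J\in G,\ j\in J]$. Here
$\Pr_J$ is over $J$ only. Call $j$ \emph{popular} if $\mu_j>2^8\mu/L$. The values
$\mu_j$ in each part sum to $\mu$, so at most a $2^{-8}$ fraction of each part is
popular. Set $f_j=0$ if $j$ is popular, and otherwise
\[
f_j=\Pr_J[J\in G,\ j\in J,\text{ and no column of }J\setminus\{j\}\text{ is full}].
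\]
Then $0\le f_j\le2^8\mu/L$ and $\sum_jf_j\le r$. Writing $C_j$ for the $j$-th column,
let
\[
X_i=\sum_{j\text{ mixed}}f_j\,s_i(C_j),\qquad X=\sum_{i=1}^mX_i .
\]
Privacy forces the total score to be small.

\begin{claim}\label{claim:sound}
$\E X\le\frac1{16}\E\mu+4rm\zeta$.
\end{claim}

\begin{proof}
We show that $\Pr[X_i>\mu/(16m)]\le\zeta$ for each $i$. This suffices, because
$X\le\mu/16$ when none of these events occurs, and $X\le4\sum_jf_j\le4r$ always holds
by Claim \ref{claim:score}.

Let $\tilde f_j=f_jL/(2^8\mu)\in[0,1]$, with $\tilde f_j=0$ if $\mu=0$. Let
$\sigma_j=s_i(C_j)$ for mixed $j$ and $\sigma_j=0$ otherwise. The event in question is
\begin{equation}\label{eq:accuse}
\sum_j\tilde f_j\sigma_j>\frac{L}{2^{12}m}.
\end{equation}
Suppose first that $G$ is computed after deleting the $\ell$ copies of row $i$.
Condition on all types, on all other rows, and on $G$. The $\tilde f_j$ are then
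fixed, and the $\sigma_j$ are independent with mean zero. Let $V_j$ be the conditional
second moment of $\sigma_j$. It depends only on the type and the other entries of
column $j$, so the $V_j$ are independent, and $\E V_j\le22q$. Take
$\lambda=2^{-16}/m$, so that $|\lambda\sigma_j|\le1$. Since $e^a\le1+a+a^2$ for
$|a|\le1$,
\[
\E\exp\Big(\lambda\sum_j\tilde f_j\sigma_j\Big)\le\E\prod_j(1+\lambda^2V_j)
\le\exp(22q\lambda^2rL)\le\exp(8\lambda^2L).
\]
By Markov's inequality, \eqref{eq:accuse} has probability at most
$\exp((2^{-29}-2^{-28})L/m^2)=\exp(-2^{-29}L/m^2)$.

For a fixed matrix and fixed types, \eqref{eq:accuse} is an event about the output
$G$. Applying \eqref{eq:group} and averaging shows that its probability is at most
$\zeta$ when row $i$ is present.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:group}]
Let $P_1$ be the probability that $J\in G$ and $J$ covers $C$, and let $P_0$ be the
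probability that $J\in G$ and $J$ does not cover $C$. Thus $P_0+P_1=\E\mu=\Pr[J\in G]$.

The weight $f_j$ depends only on $G$ and on the types of the columns other than $j$.
The algorithm sees the matrix but not the types. Hence, given the value of $C_j$, the
weight $f_j$ is independent of the type of $j$. Let $A_j^0=\E[f_j\mid C_j=\zero]$ and
$A_j^1=\E[f_j\mid C_j=\one]$. By Claim \ref{claim:score} and $p_0=p_m=1/4$,
\begin{equation}\label{eq:EX}
\E X=q\sum_jA_j^0-q\sum_jA_j^1 .
\end{equation}
A probe contributes to $\sum_{j\text{ full}}f_j$ only if it lies in $G$ and has
exactly one full column, and in that case it contributes at most once. Therefore
\begin{equation}\label{eq:A1}
q\sum_jA_j^1=\E\sum_{j\text{ full}}f_j\le P_1 .
\end{equation}
Next, $J$ has at least $r/4$ popular columns with probability at most
$2^r(2^{-8})^{r/4}=2^{-r}$. Since $2q\le2^{-8}$, the same bound holds for having at
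least $r/4$ columns that are not empty. Outside these two events, at least $r/2$
columns of $J$ are empty and not popular. If also $J\in G$ and $J$ does not cover $C$,
then $J$ contributes to $f_j$ for each of these columns. Therefore
\begin{equation}\label{eq:A0}
q\sum_jA_j^0\ge q\,\E\sum_{j\text{ empty}}f_j\ge\frac{qr}2\left(P_0-2^{1-r}\right)
\ge\frac{P_0}8-2^{-r}.
\end{equation}
Combining \eqref{eq:EX}--\eqref{eq:A0} with Claim \ref{claim:sound} gives
$\frac18(\E\mu-P_1)-P_1\le\frac1{16}\E\mu+\gamma$. This implies
$P_1\ge\frac1{18}\E\mu-\gamma$.
\end{proof}

\subsection{Putting it all together}\label{sec:lower-together}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose
\[
\Lambda=\min\{\ln(\epsilon/\delta),\,2^{-31}L\},\qquad
m=\Big\lfloor\sqrt{2^{-29}L/\Lambda}\Big\rfloor,\qquad
\ell=\Big\lfloor\frac{\Lambda}{10\epsilon}\Big\rfloor .
\]
For large $d$ we have $\Lambda\ge3\ln d$, $2\le m\le\sqrt d$ and $\ell\ge1$. Also
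$\zeta\le2e^{-0.9\Lambda}\le2d^{-2.7}$, so $DK\gamma\le d^{-1}+8rd^{-0.2}=o(1)$. The
number of constraints is
\begin{equation}\label{eq:n}
n=DKm\ell=\Theta\left(\frac{Dd\sqrt{L\Lambda}}{\epsilon}\right)
=\Omega\left(\frac{Dd^{3/2}}{\epsilon}\right).
\end{equation}
Since $L=\Theta(d/\log d)$, taking $D=K$ gives the value of $n$ in the theorem. The
output of a sanitizer is convex, so by Proposition \ref{prop:lower} it contains a
point violating at least $n/40$ constraints with probability $2/3-o(1)>1/3$. Hence its
loss is at least $n/40$.
\end{proof}

\section{Private Sanitizer for General LPs}\label{sec:upper}

\subsection{Algorithm}

The direct bound on the number of distinct sets $V(x)$ is $(2U)^{O(d^2)}$, which is
too large for our purposes. We use the following weighted form of the container lemma
of \cite{BKMS21}. The appendix contains a proof for completeness.

\begin{lem}\label{lem:bracket}
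Let $w\ge0$ be weights on $\X$ and let $W=\max\{2,w(\X)\}$. There is a family $\F(w)$
of $(dW)^{O(d)}$ subsets of $\X$, including $\X$ itself, with the following property.
For every $x\in\R^d$ there are $h^-,h^+\in\F(w)$ with
$h^-\subseteq V(x)\subseteq h^+$ and $w(h^+\setminus h^-)\le1$.
\end{lem}

We fix one such ordered family for each $w$, and we set
\[
\Gamma=\lfloor\log_2n\rfloor+1,\qquad T=\lceil n\ln(n|\X|)\rceil+1,\qquad
\tau=\lceil12\ln(n|\X|/\delta)\rceil .
\]
Let $F=(dT)^{O(d)}$ be an upper bound on $|\F(w)|$ for all $w$ with $w(\X)\le4T$, and
set
\[
\epsilon_0=\frac{\epsilon}{16\sqrt{\Gamma\tau\ln(1/\delta)}},\qquad
\Delta=\frac1{\epsilon_0}\ln\frac{4\Gamma TF}{\beta},\qquad k_0=7\Gamma\Delta .
\]
Let $t$ be the least positive integer with $Fte^{-t/16}\le\beta/2$. Note that
$\Delta\ge2$ and
\begin{equation}\label{eq:k0}
t=\tilde O(d),\qquad k_0=\tilde O\big(d^{3/2}\sqrt{\log(2U)}/\epsilon\big).
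\end{equation}

Algorithm \ref{alg:main} has two phases. The Fitting Phase builds weights $w$ that
imitate the input, by calling Algorithm \ref{alg:epoch} for $\Gamma$ epochs. An epoch
repeatedly finds a set whose weight is wrong by a factor $2$ and corrects it. An
element of $\X$ that has been updated $\tau$ times is postponed to the next epoch,
which limits the privacy cost for each user. The Sampling Phase turns $w$ into an LP
and does not access the input.

\begin{algorithm}[t]
\caption{Private Sanitizer}\label{alg:main}
\begin{algorithmic}[1]
\STATE Input: multiset $S$ over $\X$, parameters $n,U,\epsilon,\delta,\beta$
\STATE $Y\gets\X$, $w\gets0$
\STATE repeat $\Gamma$ times: \hfill Fitting Phase
\STATE \qquad $(w',Y)\gets\mathsf{FitEpoch}(S,Y)$, \ $w\gets w+w'$
\STATE $\bar w\gets w/k_0$, \ $M\gets\lfloor\bar w(\X)\rfloor+1$
\STATE for $i,j\in[t]$: \hfill Sampling Phase
\STATE \qquad form $R_{ij}$ by $2M$ independent draws, each equal to $u\in\X$ with
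probability $\frac{\bar w(u)}{2M}$ and blank with the remaining probability
\STATE Output the following LP in the variables $x\in\R^d$ and $z^{ij}\in\R^{d+1}$:
\[
\sum_{j=1}^tz^{ij}=(x,1)\ \ (i\in[t]),\qquad
\ip{u}{z^{ij}}\ge0\ \ (i,j\in[t],\ u\in R_{ij}),\qquad z^{ij}\ge0 .
\]
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[t]
\caption{$\mathsf{FitEpoch}(S,Y)$}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE $Y'\gets Y$; for $u\in Y$, set $v(u)\gets1/|\X|$ and $\mathrm{count}(u)\gets0$
\STATE repeat the following scan at most $T$ times:
\STATE \qquad for each $h\in\F(v|_{Y'})$, with $g=h\cap Y'$:
\STATE \qquad\qquad if $S(g)+\Lap(1/\epsilon_0)\ge2v(g)+2\Delta$, double $v$ on $g$
\STATE \qquad\qquad else if $S(g)+\Lap(1/\epsilon_0)\le v(g)/2-2\Delta$, halve $v$ on $g$
\STATE \qquad\qquad if one of the two tests was positive:
\STATE \qquad\qquad\qquad add $1$ to $\mathrm{count}(u)$ for all $u\in g$
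\STATE \qquad\qquad\qquad remove from $Y'$ all $u$ with $\mathrm{count}(u)=\tau$, and end this scan
\STATE \qquad if no test of this scan was positive, stop scanning
\STATE return $(v|_{Y'},\,Y\setminus Y')$
\end{algorithmic}
\end{algorithm}

\subsection{Privacy analysis}

\begin{prop}\label{prop:privacy}
Algorithm \ref{alg:main} is $(\epsilon,\delta)$-DP.
\end{prop}

We use the following form of target charging \cite{CL23}, which we prove in the
appendix.

\begin{lem}\label{lem:charge}
Fix inputs $S,S'$ and an adaptive sequence of boundedly many binary tests. Suppose
that, given the earlier outcomes, each test is either \emph{irrelevant}, meaning that
it has the same distribution on $S$ and $S'$, or \emph{relevant}, in which case each
outcome has probabilities within a factor $e^{\epsilon_0}$ on $S$ and $S'$. Suppose at
most $H$ relevant tests are positive in any run, where $H\ge\ln(1/\delta)$ and
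$\epsilon_0\le\epsilon/(16\sqrt{H\ln(1/\delta)})$. Then
$\Pr_S[O]\le e^\epsilon\Pr_{S'}[O]+\delta$ for every set $O$ of outcome sequences.
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:privacy}]
The input is accessed only through the tests in Algorithm \ref{alg:epoch}, and the
sets and thresholds in a test are determined by earlier outcomes. Let $S$ and $S'$
differ in one copy of $u$. Tests with $u\notin g$ are irrelevant, and the other tests
are $(\epsilon_0,0)$-DP. A positive test with $u\in g$ increases $\mathrm{count}(u)$,
so there are at most $\tau$ of them in an epoch. We apply Lemma \ref{lem:charge} with
$H=\Gamma\tau$.
\end{proof}

\subsection{Utility analysis}

Let $Q$ be the projection of the output LP onto $x$.

\begin{prop}\label{prop:utility}
Suppose $S(\X)\le n$. With probability at least $1-\beta$, the set $Q$ contains every
feasible solution, every point of $Q$ violates $O(k_0d\log(2dt))$ input constraints,
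and $M=O(n)$.
\end{prop}

The proof rests on one lemma for each phase.

\begin{lem}\label{lem:fit}
Suppose $S(\X)\le n$. With probability at least $1-\beta/2$, for $V=\X$ and for all
sets $V=V(x)$,
\[
w(V)\le2S(V)+k_0\qquad\text{and}\qquad S(V)\le2w(V)+k_0 .
\]
\end{lem}

\begin{lem}\label{lem:cone}
Fix $\bar w$ and a set $h\subseteq\X$ with $s=\bar w(h)>0$. There is a vector $p_h$,
which is a combination of elements of $h$ with nonnegative coefficients that are not
all zero, such that each sample $R=R_{ij}$ satisfies
\[
\Pr[p_h\notin\mathrm{cone}(R)]\le(2d+2+s)\,e^{-s/(22(d+1))}.
\]
\end{lem}

\begin{proof}[Proof of Proposition \ref{prop:utility}]
Fix weights $w$ satisfying Lemma \ref{lem:fit}. Then $\bar w(\X)\le2n+1\le4T$, so
$M=O(n)$ and $|\F(\bar w)|\le F$. Choose $s_0=O(d\log(2dt))$, with $s_0>2$, such that
the bound in Lemma \ref{lem:cone} is at most $1/(et)$ for all $s\ge s_0$. Call
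$h\in\F(\bar w)$ \emph{light} if $\bar w(h)\le2$ and \emph{heavy} if
$\bar w(h)\ge s_0$. We claim that with probability at least $1-\beta/2$,
\begin{enumerate}
\item[(a)] for every light $h$ and every $i$, there is a $j$ with
$R_{ij}\cap h=\emptyset$;
\item[(b)] for every heavy $h$, there is an $i$ with $p_h\in\mathrm{cone}(R_{ij})$ for
every $j$.
\end{enumerate}
Since $1-a\ge4^{-a}$ for $0\le a\le1/2$, a sample misses a light set with probability
$(1-\frac{\bar w(h)}{2M})^{2M}\ge\frac1{16}$. So (a) fails for a given $h$ with
probability at most $te^{-t/16}$. For a heavy $h$, each $i$ fails independently with
probability at most $t\cdot\frac1{et}$, so (b) fails with probability at most
$e^{-t}$. A union bound over $\F(\bar w)$ proves the claim. Assume (a) and (b), and
for a point $x$ let $h^-\subseteq V(x)\subseteq h^+$ be the sets in $\F(\bar w)$ given
by Lemma \ref{lem:bracket}.

If $x$ is feasible, then $\bar w(V(x))\le1$, so $h^+$ is light. For each $i$, take the
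index $j$ from (a), and set $z^{ij}=(x,1)$ and $z^{ij'}=0$ for $j'\ne j$. This solves
the output LP, so $x\in Q$.

Now let $x\in Q$, and suppose that $h^-$ is heavy. For the index $i$ from (b), we have
$\ip{p_{h^-}}{z^{ij}}\ge0$ for all $j$. Summing over $j$ gives
$\ip{p_{h^-}}{(x,1)}\ge0$. This is impossible, because $\ip{u}{(x,1)}<0$ for every
$u\in h^-$. Hence $\bar w(V(x))\le s_0+1$, and $S(V(x))\le(2s_0+3)k_0$.
\end{proof}

We now prove Lemmas \ref{lem:fit} and \ref{lem:cone}.

\begin{proof}[Proof of Lemma \ref{lem:fit}]
With probability at least $1-\beta/2$, the first $2\Gamma TF$ Laplace variables are at
most $\Delta$ in absolute value. We assume this, and we will see that no further ones
are used. Consider an epoch with input set $Y$, and define the potential
\[
\Phi=\sum_{u\in Y}\Big(v(u)-S(u)+S(u)\ln\frac{S(u)}{v(u)}\Big),
\]
where $0\ln0=0$. Every term is nonnegative. Applying this fact to $v/2$ also gives
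$\Phi\ge v(Y)/2-S(Y)\ln2$. Initially,
\begin{equation}\label{eq:phi}
\Phi\le1-S(Y)+S(Y)\ln(n|\X|)\le T-1 .
\end{equation}
As long as the noise is at most $\Delta$, a doubling has $S(g)\ge2v(g)+\Delta$ and
changes $\Phi$ by $v(g)-S(g)\ln2$. A halving has $v(g)/2\ge S(g)+\Delta$ and changes
$\Phi$ by $S(g)\ln2-v(g)/2$. In both cases $\Phi$ decreases by at least $S(g)/6+1$. By
induction, $v(Y)\le2T+2n\le4T$ at all times, so every scan makes at most $2F$ tests,
and the algorithm uses at most $2\Gamma TF$ Laplace variables. An epoch also has at
most $T-1$ updates, so its last scan has no positive test.

At the end of the epoch, every $h\in\F(v|_{Y'})$ therefore satisfies
\[
v(h\cap Y')/2-3\Delta\le S(h\cap Y')\le2v(h\cap Y')+3\Delta .
\]
Use the left inequality for $h^-$ and the right one for $h^+$, with $h^\pm=\X$ when
$V=\X$. Since $\Delta\ge2$, we get
\begin{equation}\label{eq:epoch}
v(V\cap Y')\le2S(V\cap Y')+7\Delta,\qquad S(V\cap Y')\le2v(V\cap Y')+7\Delta .
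\end{equation}

Next we bound the number of postponed constraints. The sum of $S(g)$ over the updates
equals $\sum_uS(u)\,\mathrm{count}(u)\ge\tau S(Y\setminus Y')$. If $S(Y)\ge1$, then by
\eqref{eq:phi} this sum is at most $6S(Y)\ln(n|\X|)$. Hence
$S(Y\setminus Y')\le S(Y)/2$, which is also true when $S(Y)=0$. After $\Gamma$ epochs
no input constraint is left. The final sets $Y'$ of the epochs are disjoint and
together contain all of $S$, so summing \eqref{eq:epoch} over the epochs proves the
lemma.
\end{proof}

For Lemma \ref{lem:cone}, we first rescale the constraints so that no single one
dominates any direction. We may assume that $\bar w(u)>0$ for all $u\in h$. Let
$\theta=(d+1)/s$.

\begin{claim}\label{claim:rescale}
There are $c_u\ge0$ for $u\in h$, not all zero, such that
$\Sigma=\sum_{u\in h}\bar w(u)c_u^2uu^\top$ satisfies
$c_u^2uu^\top\preceq\theta\Sigma$ for every $u\in h$.
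\end{claim}

\begin{proof}
Fix $\eta>0$. Among the vectors $c\in[0,1]^h$ with
$c_u^2uu^\top\preceq\theta(\Sigma+\eta I)$ for all $u$, take one that maximizes
$\sum_uc_u$. It exists because this set is compact and contains $0$. The condition for
$u$ is equivalent to $c_u^2u^\top(\Sigma+\eta I)^{-1}u\le\theta$. Since
\[
\sum_u\bar w(u)c_u^2u^\top(\Sigma+\eta I)^{-1}u
=\mathrm{tr}\big(\Sigma(\Sigma+\eta I)^{-1}\big)<d+1=\theta s,
\]
the condition is strict for some $u$. Slightly increasing this $c_u$ would keep its
own condition and relax all others, so $c_u=1$. Thus $\max_uc_u=1$ for every $\eta$,
and any limit point as $\eta\to0$ proves the claim.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cone}]
Let $p_h=\sum_{u\in h}\bar w(u)c_uu$. If $\Sigma=0$, then $p_h=0$ and we are done.
Otherwise we work in the range of $\Sigma$. Put $y_u=\Sigma^{-1/2}c_uu$ for $u\in h$,
and put $y_u=0$ for all other draws. Then $\sum_u\bar w(u)y_uy_u^\top=I$ and
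$\|y_u\|^2\le\theta$. Split the draws of $R$ into two halves $R_1,R_2$ of $M$ draws
each. For $l=1,2$, with sums taken over draws, let
\[
G_l=\sum_{u\in R_l}y_uy_u^\top,\qquad
E_l=\sum_{u\in R_l}y_u-\frac12\sum_{u\in h}\bar w(u)y_u .
\]
We have $\E G_l=I/2$ and $\E E_l=0$. By Fact \ref{fact:tropp}, $G_l\succeq I/4$ except
with probability $(d+1)e^{-1/(16\theta)}$.

We use each half to cancel the error of the other. Set
$\lambda_u=1-\ip{G_1^{-1}y_u}{E_2}$ for the draws in $R_1$, and
$\lambda_u=1-\ip{G_2^{-1}y_u}{E_1}$ for the draws in $R_2$. Then
\[
\sum_{u\in R}\lambda_uy_u=\sum_{u\in R}y_u-E_1-E_2=\sum_{u\in h}\bar w(u)y_u .
\]
Multiplying by $\Sigma^{1/2}$ shows that $p_h\in\mathrm{cone}(R)$, provided that
$\lambda_u\ge0$ for all draws in $h$.

Condition on a half $R_2$ with $G_2\succeq I/4$, and take one of its draws $u\in h$.
The vector $a=G_2^{-1}y_u$ has $\|a\|^2\le16\theta$. The variable $\ip{a}{E_1}$ is a
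sum of independent centered terms, each at most $8\theta$ in absolute value, with total
variance at most $\|a\|^2/2\le8\theta$. By Bernstein's inequality,
\[
\Pr[\lambda_u<0\mid R_2]\le\exp\left(-\frac1{16\theta+16\theta/3}\right)
\le e^{-1/(22\theta)} .
\]
The expected number of draws of $R_2$ in $h$ is $s/2$. The same argument applies to
$R_1$, so the total failure probability is at most
$2(d+1)e^{-1/(16\theta)}+se^{-1/(22\theta)}$.
\end{proof}

\subsection{Putting it all together}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The privacy and the loss follow from Propositions \ref{prop:privacy} and
\ref{prop:utility} together with \eqref{eq:k0}. The output has $t^2(d+1)$ auxiliary
variables and $O(t^2(M+d))$ constraints, and its entries are integers bounded by $U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:convexity}]
Let $Q_0=\{x\ge0:w(V(x))\le k_0\}$, where $w$ comes from the Fitting Phase. The proof
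of Proposition \ref{prop:privacy} shows that releasing $w$ is private. On the event of
Lemma \ref{lem:fit}, $Q_0$ contains the feasible region and its points violate at most
$3k_0$ constraints. This is the upper bound in part 1. The convex function
$\sum_i\max\{0,1-\ip{a_i}{x}\}$ is at most $3k_0$ on $Q_0$, and hence on its convex
hull. So a point of the hull has $\ip{a_i}{x}\le1-\alpha$ for at most $3k_0/\alpha$
constraints. Together with Theorem \ref{thm:upper}, this is the upper bound in part 2.

The lower bounds follow from Proposition \ref{prop:lower} and \eqref{eq:n}, with $m$
and $\ell$ as in Section \ref{sec:lower-together}. For part 1 we take $D=1$, so that
no averaging is needed. For part 2 we take $D=\min\{K,\lfloor1/\alpha\rfloor\}$, so
that $1-1/D\le1-\alpha$.
\end{proof}

\section{When Auxiliary Variables are Not Allowed}

A sanitized system of equations never needs more than $d+1$ rows. Inequalities behave
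differently. On a random LP, the inner product attack of \cite{DSS15} shows that a
private inequality can be valid only if it is far from the origin, and many such
inequalities are needed to cut off all bad points.

\begin{proof}[Proof of Theorem \ref{thm:size}]
Let $d'=\lfloor d/2\rfloor$ and $s=\sqrt{2\ln(100n)}$. The LP has variables
$x^+,x^-\in\R^{d'}_{\ge0}$ and constraints $\ip{a_i}{x^+-x^-}\le1$, where the $a_i$
are independent and uniform in $\{\pm1\}^{d'}$. We consider only the points
$x^\pm=(\one\pm y)/2$ with $y\in[-1,1]^{d'}$, on which the constraints read
$\ip{a_i}{y}\le1$. Substitute these expressions into the output. Inequalities that do
not depend on $y$ are true whenever the sanitizer succeeds, since $y=0$ is feasible.
Write the others as $\ip{u_l}{y}\le b_l$ with $\|u_l\|=1$. Let $u$ be the vector $u_l$
with the smallest $b_l$, or a fixed unit vector if there is none.

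If $u$ is computed without the $i$-th constraint, then Hoeffding's inequality gives
$\Pr[\ip{a_i}{u}>s]\le1/(100n)$. By privacy and a union bound, in the real execution
$\ip{a_i}{u}\le s$ holds for all $i$ with probability at least
$1-e/100-n\delta\ge0.96$. In this case $y=u/s$ is feasible. If the sanitizer also
succeeds, then $b_l\ge1/s$ for every $l$.

Let $y$ be an independent uniform point of $\{\pm1/\sqrt{d'}\}^{d'}$. It violates a
given inequality with $b_l\ge1/s$ with probability at most $e^{-d'/(2s^2)}$. If
$N\le\frac1{10}e^{d'/(2s^2)}$, it satisfies all such inequalities with probability at
least $0.9$. On the other hand, given $y$, each input constraint is violated
independently with probability at least $0.15$, by the central limit theorem. So $y$
violates more than $n/10$ input constraints with probability at least $0.99$. The
sanitizer would then succeed with probability at most $0.04+0.1+0.01<2/3$. Hence
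$N>\frac1{10}\exp(d'/(4\ln(100n)))$.
\end{proof}

\appendix

\section{Missing Proofs from Section \ref{sec:lower}}

\begin{proof}[Proof of Claim \ref{claim:score}]
The zeros of $c$, if there are any, contribute $1/p_\omega$ to the sum in total. The
ones, if there are any, contribute $-1/p_\omega$. This gives the first statement.

The function $1/\sqrt{a(m-a)}$ is convex, so
$Z\le\int_0^m\frac{da}{\sqrt{a(m-a)}}=\pi$. Hence $|s_i(c)|\le2Z\sqrt m\le8\sqrt m$
for $0<\omega<m$, while $|s_i(c)|=4/m$ for $\omega\in\{0,m\}$.

Fix the entries other than $c_i$, and suppose that $\omega$ of them are ones. For the
two possible values of $c_i$, the products of probability and score are
\[
\frac1{\binom m\omega(m-\omega)}\qquad\text{and}\qquad
-\frac1{\binom m{\omega+1}(\omega+1)} .
\]
They cancel, so the conditional mean is zero. Finally,
\[
\E[s_i(c)^2]=\frac8{m^2}+\sum_{\omega=1}^{m-1}\frac1{mp_\omega}
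\Big(\frac1{m-\omega}+\frac1\omega\Big)=\frac8{m^2}+2Z^2\le2+2\pi^2\le22 .\qedhere
\]
\end{proof}

\section{Missing Proofs from Section \ref{sec:upper}}

\begin{proof}[Proof of Lemma \ref{lem:bracket}]
A \emph{wedge} is a set $\{u:\ip{u}{y}<0<\ip{u}{y'}\}$ with $y,y'\in\R^{d+1}$. Wedges
have VC dimension $O(d)$. By the $\varepsilon$-net theorem \cite{HW87}, there is a set
$N$ of $(dW)^{O(1)}$ vectors that meets every wedge of weight more than $1/(d+1)^2$.
Add the standard basis of $\R^{d+1}$ to $N$. The \emph{pattern} of $z\in\R^{d+1}$ is
the list of signs, in $\{-,0,+\}$, of $\ip{u}{z}$ for $u\in N$. Patterns correspond to
faces of a hyperplane arrangement, so there are at most $(2|N|+1)^{d+1}$ of them. Fix
one representative vector for each pattern.

Let $z_0=(x,1)$. While $z_l\ne0$, let $y_l$ be the representative of the pattern of
$z_l$, and set
\[
z_{l+1}=z_l-\alpha_ly_l,\qquad
\alpha_l=\min\Big\{\frac{\ip{u}{z_l}}{\ip{u}{y_l}}:u\in N,\ \ip{u}{z_l}\ne0\Big\}>0 .
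\]
This step turns at least one nonzero sign into zero and changes no other signs. The
zero sets $N_l=N\cap z_l^\perp$ satisfy $N_l=N\cap\mathrm{span}(N_l)$, so their spans
strictly increase. The process thus ends after at most $d+1$ steps, with
$(x,1)=\sum_l\alpha_ly_l$. The sequence $(y_l)$ is determined by the pattern of $z_0$
and the chain $(N_l)$. The chain is determined by an ordered basis chosen from $N$ and
the set of dimensions of the spans. Hence there are $(dW)^{O(d)}$ possible sequences.

For each sequence, we put into $\F(w)$ the sets
\[
h^+=\{u\in\X:\ip{u}{y_l}<0\text{ for some }l\},\qquad
h^-=\{u\in h^+:\ip{u}{y_l}\le0\text{ for all }l\},
\]
and we also add $\X$. Since all $\alpha_l$ are positive,
$h^-\subseteq V(x)\subseteq h^+$. The set $h^+\setminus h^-$ is covered by the wedges
of the at most $(d+1)^2$ pairs $(y_l,y_{l'})$. No element of $N$ has opposite signs on
two of the $y_l$, so these wedges miss $N$, and each has weight at most $1/(d+1)^2$.
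\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:charge}]
Let $\lambda=2\ln(1/\delta)/\epsilon\ge1$ and $\theta=\ln(1/\delta)/H\le1$. The
assumption on $\epsilon_0$ gives $60\lambda^2\epsilon_0^2\le\theta$. All expectations
below are for the input $S$.

Consider a relevant test, given the earlier outcomes. Let $p$ be the probability that
it is positive. Let $\xi$ be the logarithm of the ratio between the probabilities of
its outcome on $S$ and on $S'$, with values $\xi_+$ and $\xi_-$ for the positive and
negative outcomes. We have $|\xi|\le\epsilon_0$ and $\E e^{-\xi}=1$. The latter gives
$(1-p)|e^{-\xi_-}-1|=p|e^{-\xi_+}-1|$. Since $|a|/2\le|e^a-1|\le2|a|$ for $|a|\le1$,
we get $(1-p)|\xi_-|\le4p\epsilon_0$, and hence $\E\xi^2\le5p\epsilon_0^2$. Using
$e^a\le1+a+a^2$ for $|a|\le1$, we first obtain $\E\xi\le\E\xi^2$ from
$\E e^{-\xi}=1$, and then
\[
\E e^{\lambda\xi}\le1+(\lambda+\lambda^2)\E\xi^2\le1+10\lambda^2\epsilon_0^2p
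\le1+\frac{p\theta}6 .
\]
Let $\chi$ indicate that the test is relevant and positive. Then
\[
\E e^{\lambda\xi-\theta\chi}=\E e^{\lambda\xi}-pe^{\lambda\xi_+}(1-e^{-\theta})
\le1+\frac{p\theta}6-\frac{p\theta}{2e}\le1 .
\]
An irrelevant test has $\xi=\chi=0$. Let $\Xi$ be the sum of $\xi$ over all tests,
which is the log-likelihood ratio of the whole outcome sequence. Multiplying the
conditional bounds gives $\E e^{\lambda\Xi}\le e^{\theta H}=1/\delta$. By Markov's
inequality, $\Pr_S[\Xi>\epsilon]\le e^{-\lambda\epsilon}/\delta=\delta$. Therefore
$\Pr_S[O]\le\Pr_S[O,\ \Xi\le\epsilon]+\delta\le e^\epsilon\Pr_{S'}[O]+\delta$.
\end{proof}

\end{document}
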